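\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amssymb, amsmath, amsthm, cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem*{remark}{Remark}
\newtheorem*{exam}{Example}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\GI}{\mathsf{GI}}
\newcommand{\ren}{\mathsf{ren}}

\title{On the Limits of Independent Dispatch in\\ Queue-Length Sensitive Multiple-Access}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study transmitters that share a first-come first-served queue, where each symbol passes through a channel selected by the queue-length it finds. Seo, Chatterjee, and Varshney gave the capacity of this system for fixed renewal dispatch processes. We ask how much can be gained by choosing any independent, stationary, jointly ergodic dispatch processes and any service distribution of a given mean. Throughout, receivers know the queue-length, the channels share an optimal input distribution, and their capacities $c_0\ge c_1\ge\cdots$ do not increase with the queue-length.

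We first prove lower bounds on the congestion that a user must experience under every such design. They give the exact two-user capacity region when $c_1\le c_0/6$, and this region is achieved by deterministic service and trains of back-to-back symbols. If symbols that find the server busy are erased, the boundary has infinitely many alternating segments and parabolic arcs. In that case, a user who gives up a small fraction $\epsilon$ of the single-user capacity leaves only a fraction $(8/27+o(1))\epsilon^3$ to the other, and the best renewal dispatch leaves $(4/27+o(1))\epsilon^3$. For any fixed number of users, we also find the leading-order loss of one dominant user as the other rates vanish in fixed proportions, for both general and renewal dispatch.
\end{abstract}

\section{Introduction}
A server that is shared by several sources often works less accurately when it is congested. A multiplexer may discard bits as its buffer fills \cite{SriramL1989}, and a human operator may make more mistakes when tasks pile up. Sources that have neither feedback nor a common clock cannot take turns. Each can still choose the pattern in which it releases its own jobs. This paper asks how much that choice is worth.

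Chatterjee, Seo, and Varshney \cite{ChatterjeeSV2017} modeled such a server as a channel whose noise depends on the queue-length. In \cite{SeoCV2019}, the same authors treated $K$ users with independent renewal dispatch processes. They expressed each user's capacity through the queue-length distribution seen by its arrivals, and approximated many sparse users by an $\mathsf{M}/\GI/1$ queue. For one user and step-down noise, they showed that equally spaced dispatch is best for an exponential server. They also showed that deterministic service is best for Poisson dispatch when the step follows queue-length one. Their analysis does not optimize the dispatchers or the server for a finite number $K\ge2$ of users, since the queue-length distribution has no general closed form there.

Here, we carry out this optimization without computing that distribution, and we allow dispatch processes that are not renewal. To see why they help, let every job take one unit of time, and let a dominant user leave a small fraction $\delta$ of time free. A job from another user delays the dominant user's jobs until one unit of free time has passed. With equal spacing, about $1/\delta$ jobs are delayed. If the dominant user instead sends trains of back-to-back jobs separated by unit vacancies, only the rest of one train is delayed, about $1/(2\delta)$ jobs on average. One might hope to gain more from longer vacancies, from an interferer whose jobs come in bursts, or from random service times. We prove that none of these does.

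Our main inequality (Thm.~\ref{thm:general}) says that, with unit mean service time, the jobs of a user of rate $\lambda$ find the server busy at a rate of at least
\[
p\sum_{j\ge1}\bigl(1-j(1-\lambda)\bigr)_+ ,
\]
where $p$ is the total rate of the other users. Trains attain it against a sufficiently light periodic interferer. Renewal users obey a further bound that is about twice as large for $\lambda$ near one (Thm.~\ref{thm:renewal}).

We apply these bounds to channels with a common optimal input and nonincreasing capacities $c_q$, indexed by the queue-length $q$. We obtain the whole two-user capacity region when $c_1\le c_0/6$ (Thm.~\ref{thm:two}), which includes the numerical example of \cite{SeoCV2019}. For every $K$, we obtain the exponent and constant of the tradeoff between one dominant user and users whose rates vanish in fixed proportions (Thm.~\ref{thm:corner}). This gives the exact leading-order factor by which the renewal systems of \cite{SeoCV2019} can be improved there. We do not determine the entire region for two users with $c_0/6<c_1<c_0$, or in general for three or more users.

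The closest result of this kind is for the collision channel without feedback, due to Massey and Mathys \cite{MasseyM1985} and extended to general interference patterns in \cite{FanLCYY2023}. We borrow their viewpoint of optimizing over unsynchronized protocol signals. Their two-user region is $\sqrt{R_1}+\sqrt{R_2}\le1$, so a sacrifice $\epsilon$ by one user gives about $\epsilon^2/4$ to the other. There, a collision has no after-effect. In a queue, the delayed job goes on to delay its successors, and for erasures this changes the square law to a cubic law.

In queueing theory, regular inputs are known to minimize mean delay and related convex costs \cite{Hajek1983, Hajek1985}, and we place vacancies according to the regular sequences of \cite{Hajek1985}. Our cost is a tail probability, for which equal spacing of jobs need not be optimal. Queues with superposed periodic sources are analyzed in \cite{NorrosRSV1991}. Best dispatch and service distributions for single-user channels with waiting-time dependent noise appear in \cite{MandayamJC2019, SiddhuCJMT2021}. As in \cite{SeoCV2019}, and unlike \cite{AnantharamV1996}, dispatch times carry no message.

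Sec.~\ref{sec:model} sets up the model. Sec.~\ref{sec:bounds} proves the lower bounds on congestion. Sec.~\ref{sec:regions} gives the matching constructions and the capacity results, and Sec.~\ref{sec:conclusion} concludes.

\section{Preliminaries and System Model} \label{sec:model}
\subsection{Point Processes}
We write $x_+=\max(x,0)$, and $e_m$ for the $m$th elementary symmetric polynomial. Consider a simple stationary point process (PP) with rate $\lambda$ and points $\{T_i\}$. Its Palm probability $\Prob^0$ describes the view from a typical point $T_0=0$. We use the following standard facts \cite[Chaps.~1--2]{BaccelliB2003}.

Under $\Prob^0$, the views from successive points form a stationary sequence, and i.i.d.\ marks remain i.i.d.\ and independent of the points. A stationary process independent of the PP keeps its law and stays independent. If each point $i$ carries a function $F_i(t)\ge0$, defined in a way that commutes with time shifts, then \emph{Campbell's formula} states that
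\[
\E\sum_i F_i(0)=\lambda\,\E^0\!\int F_0(t)\,dt .
\]

A first-come first-served (FCFS) queue whose stationary input brings work at a long-run rate below one has a finite stationary regime, given by Loynes' construction. List the jobs that arrived before time $0$ by increasing age $\tau_1,\tau_2,\ldots$, with service times $\sigma_1,\sigma_2,\ldots$. The number $Q$ of them still present exceeds $b$ exactly when the $(b+1)$st has not left. Thus
\begin{align}
Q>b \iff \sigma_{b+1}+\cdots+\sigma_{b+m}>\tau_{b+m}\ \text{ for some } m\ge1. \label{eq:loynes}
\end{align}

\subsection{System Model}
A \emph{system} consists of $K\ge2$ dispatch processes and a service distribution. User $k$ dispatches one symbol, or job, at each point of a simple stationary PP $\Phi_k$ of rate $\lambda_k>0$. The $\Phi_k$ are independent and jointly ergodic, and do not depend on the messages. All jobs join one FCFS queue with unlimited waiting room. Service times are i.i.d.\ copies of $S>0$, independent of the arrivals and the messages. We choose the unit of time so that $\E S=1$, and require $\sum_k\lambda_k<1$. No higher moments are assumed.

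A symbol that finds $q$ jobs in the system, counting the one in service, passes through a discrete memoryless channel $W_q$ with fixed finite alphabets. Its receiver knows $q$. Let $c_q$ be the capacity of $W_q$, and let $\Delta_q=c_q-c_{q+1}$. We assume throughout that
\begin{enumerate}
\item one input distribution $P_X^*$ achieves every $c_q$, and
\item $c_0>0$ and $c_0\ge c_1\ge c_2\ge\cdots$.
\end{enumerate}
These are the conditions used for optimization in \cite[Sec.~III-B]{SeoCV2019}, with the single step relaxed to monotonicity.

Let $\pi_k$ be the stationary distribution of the queue-length $Q$ found by user $k$'s jobs. Whatever symbols the others send, the capacity of user $k$ is
\begin{align}
C_k=\lambda_k\sum_{q\ge0}\pi_k(q)\,c_q \quad\textrm{[bits/time]}. \label{eq:cap}
\end{align}
For renewal dispatch, this is \cite[Thms.~1 and 2]{SeoCV2019}. The renewal property is not needed. The queue-lengths are independent of the inputs, and their empirical distribution converges to $\pi_k$ by ergodicity. Fano's inequality then gives the converse. With i.i.d.\ inputs from $P_X^*$, the normalized information density converges to $\sum_q\pi_k(q)c_q$, which gives achievability \cite{VerduH1994}.

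\begin{defi}
The \emph{capacity region} $\mathcal{C}_K$ is the closure of the union of the boxes $\prod_k[0,C_k]$ over all systems. The region $\mathcal{C}_K^{\ren}$ is defined in the same way, using only systems in which every $\Phi_k$ is a renewal process. Equally spaced dispatch counts as renewal.
\end{defi}

Both unions range over all service distributions of mean one. No convex hull is taken, since time sharing would require a common clock.

\begin{remark}
In \eqref{eq:loynes}, a job that departs at the instant of an arrival is not counted. Counting it gives the same regions. The converse bounds remain valid because $Q$ can only grow. In the constructions, one stretches all dispatch times by a factor $1+\eta$. Up to a change of time unit, this shortens every service and makes every departure strictly earlier. One then lets $\eta\to0$.
\end{remark}

\section{Congestion Seen by a Single User} \label{sec:bounds}
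This section bounds $\pi_1(Q>b)$ from below for an integer $b\ge0$. By symmetry, the bounds apply to every user. Write
\[
\lambda=\lambda_1,\qquad \delta=1-\lambda,\qquad M=\frac{\lambda}{\delta},\qquad p=\sum_{k\ge2}\lambda_k<\delta .
\]
From now on, $\Prob^0$ is the Palm probability of $\Phi_1$, and $S_0$ is the service time of the job at time $0$.

\subsection{Reduction to an Auxiliary Queue}
Let $\Psi=\sum_{k\ge2}\Phi_k$ be the interfering traffic. Let $N(u)$ be the number of its points in $[-u,0)$, and let $t_1<t_2<\cdots$ be the ages at time $0$ of its past points. Our bounds depend on $\Psi$ through the function
\[
f_b(y):=\E\bigl(N(y)-b\bigr)_+ .
\]

\begin{lem} \label{lem:f}
The function $f_b$ is convex and nondecreasing, $f_0(y)=py$, and
\begin{align}
f_b(y)\ge(1-py)\,e_{b+1}(\lambda_2,\ldots,\lambda_K)\,y^{b+1}. \label{eq:f_lower}
\end{align}
\end{lem}

\begin{lem} \label{lem:aux}
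Let $\xi_1,\xi_2,\ldots\ge0$ be a stationary sequence, independent of $\Psi$, such that $\lim_m(\xi_1+\cdots+\xi_m)/m<1/p$ almost surely. Then
\[
\Prob\bigl[\xi_1+\cdots+\xi_m>t_{b+m}\text{ for some }m\ge1\bigr]\ge\E f_b(\xi_1).
\]
\end{lem}
\begin{IEEEproof}[Proofs]
See App.~\ref{app:aux}.
\end{IEEEproof}

Call the queue fed by user 1 alone the \emph{solo queue}. It is idle a fraction $\delta$ of the time. Let $A(u)$ be the work that user 1 brings in $[-u,0)$, and let $H(u)$ be the idle time of the solo queue in that interval. Let $S_1',S_2',\ldots$ be i.i.d.\ copies of $S$, independent of everything else, and put $\Gamma_m=S_1'+\cdots+S_m'$. Define the event
\[
\mathcal{E}:=\bigl\{A(u)+\Gamma_m>u\ \text{ for some } m\ge1 \text{ and } u\ge t_{b+m}\bigr\}.
\]

\begin{lem} \label{lem:event}
We have $\pi_1(Q>b)\ge\Prob^0[\mathcal{E}]$. Moreover, $\mathcal{E}$ occurs whenever $H(t_{b+m})<\Gamma_m$ for some $m\ge1$.
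\end{lem}
\begin{IEEEproof}
Condition on all arrival times, and let $N_1(u)$ count user 1's jobs in $[-u,0)$. Let $A^*(u)$ be the total work arriving in $[-u,0)$, omitting the $b$ most recent jobs. By \eqref{eq:loynes}, $Q>b$ if and only if $A^*(u)>u$ for some $u$. For $u\ge t_{b+1}$, both $A^*(u)$ and $A(u)+\Gamma_{N(u)-b}$ are running sums of $N_1(u)+N(u)-b$ i.i.d.\ service times. They therefore have the same conditional law as processes on $[t_{b+1},\infty)$. Since $\mathcal{E}$ is the event that the second process exceeds $u$ somewhere on this range, the first claim follows.

For the second claim, let $-u$ be the last time at or before $-t_{b+m}$ at which the solo queue holds no earlier work. Then $H(u)=H(t_{b+m})$. All work done by the solo queue in $[-u,0)$ arrived in that interval, so $A(u)\ge u-H(u)>u-\Gamma_m$.
\end{IEEEproof}

The next lemma replaces user 1's traffic by an inflation of the interfering jobs, from size $x$ to size $\varphi(x)$.

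\begin{lem} \label{lem:inflate}
Let $\varphi:(0,\infty)\to[0,\infty)$ be a random function determined by the arrival and service times of user 1's jobs before time $0$. Suppose that $\varphi(x)/x$ is nondecreasing and at most $1/\delta$, and that for all $u,x>0$,
\begin{align}
H(u)\ge x\ \Longrightarrow\ A(u)\ge\varphi(x)-x. \label{eq:barrier}
\end{align}
Then $\pi_1(Q>b)\ge\E^0 f_b(\varphi(S_0))$.
\end{lem}
\begin{IEEEproof}
Put $\xi_i=\varphi(S_i')$. Given $\varphi$, these are i.i.d.\ with mean at most $1/\delta<1/p$, and they are independent of $\Psi$. So Lem.~\ref{lem:aux} applies.

Suppose that $\xi_1+\cdots+\xi_m>t_{b+m}$, and set $u=t_{b+m}$ and $x=\Gamma_m$. Since $\varphi(S_i')\le S_i'\varphi(x)/x$ for $i\le m$, we have $\varphi(x)>u$. If $H(u)<x$, then $\mathcal{E}$ occurs by Lem.~\ref{lem:event}. Otherwise \eqref{eq:barrier} gives $A(u)+x\ge\varphi(x)>u$, and $\mathcal{E}$ occurs again. Hence $\Prob^0[\mathcal{E}]\ge\E^0f_b(\varphi(S_1'))$. Finally, $S_0$ is independent of $\varphi$, so it may replace $S_1'$.
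\end{IEEEproof}

\subsection{Lower Bounds for General Dispatch}
We build $\varphi$ from a family of token buckets. For $0\le r<M$, let
\[
B_r:=\sup_{u\ge0}\bigl(rH(u)-A(u)\bigr).
\]
This is the content of a bucket that fills at rate $r$ while the solo queue is idle, and from which each job of user 1 withdraws as much of its service time as it can. Note that $B_0=0$ and $B_r\ge0$. The following identity is a queueing form of the maximal ergodic theorem; compare \cite{Garsia1965}.

\begin{lem} \label{lem:bucket}
For $0\le r<M$, $B_r$ is almost surely finite and $\E^0\min(S_0,B_r)=r/M$.
\end{lem}
\begin{IEEEproof}
Finiteness follows from $H(u)/u\to\delta$, $A(u)/u\to\lambda$, and $r\delta<\lambda$. Let $B^{(i)}$ be the value of $B_r$ seen from user 1's arrival $T_i$. Let $g$ be the solo idle time in $[T_0,T_1]$, so that $\E^0g=\delta/\lambda=1/M$ by Campbell's formula. Separating the intervals $[T_1-u,T_1)$ that contain $T_0$ from those that do not gives $B^{(1)}=rg+(B^{(0)}-S_0)_+$. That is,
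\[
B^{(1)}-B^{(0)}=rg-\min(S_0,B^{(0)}).
\]
The increments of $B^{(i)}$ are thus stationary and integrable, so their average $(B^{(m)}-B^{(0)})/m$ converges in $L^1$. The limit is zero, because $B^{(m)}/m\to0$ in probability by stationarity. Hence the increment has mean zero.
\end{IEEEproof}

For $0\le x<1$, define
\[
\psi(x):=\sum_{j\ge1}\bigl(1-j(1-x)\bigr)_+ .
\]
This function is continuous and piecewise linear. It satisfies $\psi(x)\ge x$, with equality for $x\le1/2$.

\begin{thm} \label{thm:general}
In every system,
\begin{align}
\lambda\,\pi_1(Q>0)&\ge p\,\psi(\lambda), \label{eq:main0}\\
\pi_1(Q>b)&\ge\frac1M\int_0^Mf_b(y)\,dy\qquad\text{for all } b\ge0. \label{eq:mainb}
\end{align}
\end{thm}
\begin{IEEEproof}
For \eqref{eq:main0}, let $n$ be the largest integer with $n\delta<1$. Then $n-1<M$, and we may set
\[
\varphi(x)=x+\sum_{r=1}^{n-1}(x-B_r)_+ .
\]
The ratio $\varphi(x)/x$ is nondecreasing and at most $n<1/\delta$. To check \eqref{eq:barrier}, suppose $H(u)\ge x$. If the sum vanishes, there is nothing to prove. Otherwise, let $r$ be the largest index in the sum with $B_r<x$. Then
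\[
\varphi(x)-x\le(r-1)x+(x-B_r)\le rH(u)-B_r\le A(u).
\]
By Lem.~\ref{lem:bucket}, $\E^0(S_0-B_r)_+=1-r/M$. Lem.~\ref{lem:inflate} with $f_0(y)=py$ now gives
\[
\lambda\,\pi_1(Q>0)\ge p\lambda\sum_{r=0}^{n-1}\Bigl(1-\frac rM\Bigr)=p\sum_{j=1}^n(1-j\delta)=p\,\psi(\lambda).
\]

For \eqref{eq:mainb}, set
\[
h(x)=\sup\{r\in[0,M):B_r<x\},\qquad \varphi(x)=xh(x).
\]
The function $h$ is nondecreasing and at most $M<1/\delta$. If $H(u)\ge x$ and $B_r<x$, then $A(u)\ge rx-B_r\ge(r-1)x$. Taking the supremum over such $r$ gives \eqref{eq:barrier}.

Write $h_0=h(S_0)$ and $f=f_b$, and let $f'$ be the right derivative. By convexity,
\[
f(S_0h_0)\ge f(h_0)+(S_0-1)h_0f'(h_0)=S_0f(h_0)+(S_0-1)\bigl(h_0f'(h_0)-f(h_0)\bigr).
\]
The function $yf'(y)-f(y)$ is nondecreasing and bounded on $[0,M]$. Given the past, the last term is therefore a product of two nondecreasing functions of $S_0$, the first of mean zero. Its expectation is nonnegative by Chebyshev's association inequality. So Lem.~\ref{lem:inflate} gives $\pi_1(Q>b)\ge\E^0[S_0f(h_0)]$.

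If $h_0<r<M$, then $B_r\ge S_0$. Hence, by Lem.~\ref{lem:bucket},
\[
\E^0\bigl[S_0\mathbf{1}_{\{h_0<r\}}\bigr]\le\E^0\min(S_0,B_r)=r/M.
\]
Under the probability measure $S_0\,d\Prob^0$, the variable $h_0$ thus stochastically dominates the uniform distribution on $[0,M]$. As $f$ is nondecreasing, \eqref{eq:mainb} follows.
\end{IEEEproof}

\subsection{Lower Bound for Renewal Dispatch}
A renewal user cannot arrange for its jobs to follow its idle time closely. As a result, the average over $[0,M]$ in \eqref{eq:mainb} is essentially replaced by the value at the right endpoint.

\begin{thm} \label{thm:renewal}
In every system in which $\Phi_1$ is a renewal process,
\[
\pi_1(Q>b)\ge f_b(1/\delta)-p\qquad\text{for all } b\ge0.
\]
In particular, $\pi_1(Q>0)\ge pM$.
\end{thm}
\begin{IEEEproof}
See App.~\ref{app:renewal}.
\end{IEEEproof}

For instance, let $\lambda=1-1/J$ with an integer $J\ge2$. Then Thm.~\ref{thm:general} gives $\pi_1(Q>0)\ge pJ/2$, whereas a renewal user has $\pi_1(Q>0)\ge p(J-1)$.

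\section{Multiuser Capacity Regions} \label{sec:regions}
All our constructions use deterministic service, $S=1$, so the queue-length is the workload rounded up. Each dispatch process is a periodic pattern with an independent uniform phase. Such processes are jointly ergodic when the reciprocals of their periods are linearly independent over the rationals.

The total workload does not depend on the order of service. Imagining that user 1 has preemptive priority, we see that it equals the solo workload plus
\begin{align}
U=\sup_{u\ge0}\bigl(N(u)-H(u)\bigr). \label{eq:U}
\end{align}
The excess $U$ jumps by one at each interfering arrival, and drains only while the solo queue is idle.

\subsection{Capacity Region for Two Users}
Define
\[
\overline{C}_1=c_0\lambda_1-\Delta_0\lambda_2\,\psi(\lambda_1),\qquad
\overline{C}_2=c_0\lambda_2-\Delta_0\lambda_1\,\psi(\lambda_2).
\]
Let $\mathcal{O}$ be the closure of the set of nonnegative pairs $(R_1,R_2)$ such that $R_1\le\overline{C}_1$ and $R_2\le\overline{C}_2$ for some $\lambda_1,\lambda_2>0$ with $\lambda_1+\lambda_2<1$.

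\begin{prop} \label{prop:trains}
If $0<\lambda_1<1$ and $0<\lambda_2\le1/\lceil1/(1-\lambda_1)\rceil$, then $(\overline{C}_1,\overline{C}_2)\in\mathcal{C}_2$.
\end{prop}
\begin{IEEEproof}
Lowering the rates preserves the hypothesis. By continuity, we may therefore assume that $\lambda_1$ is rational, $\lambda_2$ is irrational, and $\lambda_1+\lambda_2<1$. Put $J=\lceil1/\delta\rceil\ge2$.

User 1 divides its time axis into unit slots. It leaves the slots numbered $\lfloor l/\delta\rfloor$, $l\in\mathbb{Z}$, vacant, and sends a job at the start of every other slot. The jobs between two vacancies form a \emph{train}. User 2 sends equally spaced jobs, $1/\lambda_2\ge J$ apart.

Consecutive vacancies start at most $J$ apart, so every interval of length $J$ contains at least one unit of solo idle time. Hence $U=0$ just before each arrival of user 2, and $U\le1$ always. The solo workload is at most one, and is zero just before each arrival of user 1. So no job finds $Q\ge2$.

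A job of user 2 finds $Q=1$ exactly when the solo queue is busy, so $\pi_2(1)=\lambda_1$. Since $\lambda_2\le1/2$, we have $\psi(\lambda_2)=\lambda_2$, and \eqref{eq:cap} gives $C_2=\overline{C}_2$.

The $j$th job of a train finds $Q=1$ only if user 2 has sent a job since the start of the preceding vacancy. That interval has length $j$, so this has probability at most $j\lambda_2$. If two consecutive vacancies start $s$ apart, the train between them has $(s-j)_+$ jobs in position $j$ or later. Here $s\in\{J-1,J\}$ has average $1/\delta$, and $(s-j)_+$ is affine on $[J-1,J]$. Jobs in position $j$ or later thus occur at rate $\delta(1/\delta-j)_+=(1-j\delta)_+$. Summing over $j$ counts each job as many times as its position, so $\lambda_1\pi_1(1)\le\lambda_2\psi(\lambda_1)$. Therefore $C_1\ge\overline{C}_1$.
\end{IEEEproof}

This system attains \eqref{eq:main0} for both users at once. It remains to see when the rates allowed in Prop.~\ref{prop:trains} cover the boundary of $\mathcal{O}$.

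\begin{thm} \label{thm:two}
We have $\mathcal{C}_2\subseteq\mathcal{O}$. If $c_1\le c_0/6$, then $\mathcal{C}_2=\mathcal{O}$, and deterministic service achieves the whole region. For any $c_1<c_0$, the two regions agree on the set where $\max(R_1,R_2)>c_0(1-1/n_0)$, with $n_0=\lceil2c_0/\Delta_0\rceil+1$.
\end{thm}
\begin{IEEEproof}
By \eqref{eq:cap} and monotonicity of $c_q$, we have $C_k\le\lambda_k(c_0-\Delta_0\pi_k(Q>0))$. Then \eqref{eq:main0} gives $C_k\le\overline{C}_k$, which proves the inclusion.

For the other direction, take $\lambda_1\ge\lambda_2>0$ with $\lambda_1+\lambda_2<1$; the other order is symmetric. Choose $n$ with $1/(n+1)\le\delta<1/n$. If $\lambda_2\le1/(n+1)$, Prop.~\ref{prop:trains} applies. This covers $n=1$, so suppose that $n\ge2$ and $\lambda_2>1/(n+1)$. We show that lowering both rates harms neither user.

Put $\gamma=c_1/\Delta_0$. For $x\in[\delta,1/n]$, consider the rates
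\[
1-x\qquad\text{and}\qquad p(x)=\lambda_2\,\frac{\gamma+\delta}{\gamma+x}.
\]
Along this path, $\overline{C}_2=\Delta_0\,p(x)(\gamma+x)$ is constant. Also $\psi(1-x)=n-\binom{n+1}{2}x$, so
\[
\frac{1}{\Delta_0}\frac{d\overline{C}_1}{dx}=-(1+\gamma)+p(x)\,\frac{n+\gamma\binom{n+1}{2}}{\gamma+x}.
\]
While $p(x)\ge1/(n+1)$, this derivative is nonnegative provided that
\begin{align}
\frac{n}{n+1}+\frac{\gamma n}{2}\ge(1+\gamma)\Bigl(\gamma+\frac1n\Bigr). \label{eq:gamma}
\end{align}
Increase $x$ until either $p(x)=1/(n+1)$ or $x=1/n$. In the second case, $p(x)\le\lambda_2<1/n$. In both cases, Prop.~\ref{prop:trains} applies at the endpoint. So \eqref{eq:gamma} implies that the original box lies in $\mathcal{C}_2$.

The left side of \eqref{eq:gamma} increases with $n$, and the right side decreases. For $n=2$, it reads $\gamma^2+\gamma/2\le1/6$. This holds when $\gamma\le1/5$, that is, when $c_1\le c_0/6$.

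For general $\gamma$, \eqref{eq:gamma} holds whenever $n\ge2\gamma+3=2c_0/\Delta_0+1$, since then $n/2\ge1+\gamma+1/n$ and $n/(n+1)\ge1/n$. A box containing a point with $R_1>c_0(1-1/n_0)$ has $\delta<1/n_0$, and hence $n\ge n_0$. This proves the last claim.
\end{IEEEproof}

When every symbol that finds the server busy is erased, the boundary has a closed form.

\begin{cor}[Erasure when busy] \label{cor:erasure}
Let $c_0=1$ and $c_1=0$. The region $\mathcal{C}_2$ is symmetric, and each of its points has $\min(R_1,R_2)\le1/4$. For $0<R_2\le1/4$, the largest $R_1$ is
\[
F(R_2)=\begin{cases}
\dfrac{n}{n+1}-\dbinom{n+1}{2}R_2, & \dfrac{1}{(n+1)^3}\le R_2\le\dfrac{1}{n(n+1)^2},\quad n\ge1,\\[3ex]
1-2\sqrt{nR_2}+\dbinom{n+1}{2}R_2, & \dfrac{1}{n(n+1)^2}\le R_2\le\dfrac{1}{n^3},\quad n\ge2.
\end{cases}
\]
In this range, $(F(R_2),R_2)$ belongs to $\mathcal{C}_2^{\ren}$ if and only if $R_2\ge1/8$.
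\end{cor}
\begin{IEEEproof}
Put $v=1/\delta$. Since $\overline{C}_2\le\lambda_2\delta$, a system supporting rate $R_2>0$ has $\lambda_2\ge R_2v$. Therefore
\begin{align}
R_1\le1-\frac1v-R_2\sum_{j\ge1}(v-j)_+ . \label{eq:v}
\end{align}
The right side is strictly concave in $v\ge1$, with derivative $v^{-2}-nR_2$ on $(n,n+1)$. Its maximizer is $v=n+1$ in the first range of $R_2$, and $v=(nR_2)^{-1/2}\in[n,n+1]$ in the second. Substitution gives $F$.

At the maximizer, $\lambda_2=R_2v$ is at most $1/(n(n+1))$ in the first range and at most $1/n^2$ in the second. Both are at most $1/(n+1)$, so Prop.~\ref{prop:trains} gives achievability. The right side of \eqref{eq:v} is nonincreasing in $R_2$ and $F(1/4)=1/4$, so the two rates cannot both exceed $1/4$.

For $R_2\ge1/8$, the maximizer is $v=2$. Each train then has one job, and both users are renewal. For $R_2<1/8$, the unique maximizer exceeds $2$. By Thm.~\ref{thm:renewal}, renewal systems satisfy \eqref{eq:v} with the sum replaced by its maximum with $(v-1)^2$. For $v>2$,
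\[
\sum_{j\ge1}(v-j)_+\le(v-1)+(\lceil v\rceil-2)(v-2)<(v-1)^2 .
\]
The modified right side attains its maximum over $v\ge1$, and this maximum is therefore strictly below $F(R_2)$. Both maxima are finite and convex in $R_2>0$, hence continuous, so the bounds pass to the closures.
\end{IEEEproof}

\begin{exam}
In the setting of Cor.~\ref{cor:erasure}, let $R_1=0.855$. Trains of nine jobs allow $R_2=1/1000$, and no system allows more. Renewal systems satisfy $R_1\le\max_v\{1-1/v-R_2(v-1)^2\}$, which forces $R_2\le1/1800$.

The example in \cite{SeoCV2019} uses binary symmetric channels with crossover probability $0.1$ for $q=0$ and $0.4$ otherwise. There $c_0\approx0.531$ and $c_1\approx0.029$, so Thm.~\ref{thm:two} gives the entire two-user region for that channel as well.
\end{exam}

\subsection{One Dominant User Among $K$}
We now allow any $K\ge2$ and any nonconstant sequence $\{c_q\}$ satisfying our two conditions. Let $b$ be the smallest index with $\Delta_b>0$. Fix weights $w=(w_2,\ldots,w_K)$ with all $w_k>0$. For small $t>0$, let
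\[
L(t):=c_0-\max\{R_1:(R_1,tw_2,\ldots,tw_K)\in\mathcal{C}_K\}
\]
be the least rate that user 1 must give up to accommodate the others. Define $L^{\ren}(t)$ in the same way from $\mathcal{C}_K^{\ren}$. Put
\[
(d,Z)=\begin{cases}
\bigl(b+1,\ \Delta_b\,e_{b+1}(w)\,(t/c_1)^{b+1}\bigr) & \text{if } c_1>0,\\
\bigl(2,\ e_1(w)\,t\bigr) & \text{if } c_1=0.
\end{cases}
\]

\begin{thm} \label{thm:corner}
If $K\le b+1$, then $\mathcal{C}_K$ and $\mathcal{C}_K^{\ren}$ both equal the simplex $\{R\ge0:\sum_kR_k\le c_0\}$. If $K\ge b+2$, then as $t\to0$,
\[
L(t)\sim c_0\,\frac{d+1}{d}\left(\frac{dZ}{(b+2)c_0}\right)^{1/(d+1)},\qquad
\frac{L^{\ren}(t)}{L(t)}\to(b+2)^{1/(d+1)} .
\]
Both asymptotic losses are achieved with deterministic service and equally spaced dispatch by users $2,\ldots,K$. User 1 sends trains to achieve $L$, and equally spaced jobs to achieve $L^{\ren}$.
\end{thm}
\begin{IEEEproof}
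See App.~\ref{app:corner}.
\end{IEEEproof}

For $K\ge b+2$, the loss is thus of order $t^{(b+1)/(b+2)}$ if $c_1>0$, and of order $t^{1/3}$ if $c_1=0$. At a given small loss, dropping the renewal assumption multiplies the rates of the other users by $(b+2)^{1/(b+1)}+o(1)$, and no design does better. For $c_0=1$ and $c_1=0$, a loss $\epsilon$ buys them a total rate of $(8/27+o(1))\epsilon^3$ in general, and $(4/27+o(1))\epsilon^3$ with renewal dispatch.

\section{Conclusion} \label{sec:conclusion}
We have bounded the congestion that independent users cause one another in a FCFS queue, uniformly over their dispatch processes and the service distribution. For channels with a common optimal input and nonincreasing capacities, the bounds give the two-user capacity region when $c_1\le c_0/6$. They also give the leading-order loss of a dominant user for every $K$. In these regimes, deterministic service is optimal, in agreement with the many-user conclusion of \cite{SeoCV2019}. Equally spaced dispatch is not: when the others are numerous enough to degrade its channel, a dominant user does better with trains than with any renewal process.

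Two cases remain open away from the corners of the region. One is two users with $c_0/6<c_1<c_0$, where rates beyond those of Prop.~\ref{prop:trains} may be needed and we do not claim that $\mathcal{O}$ is tight. The other is $K\ge\max(3,b+2)$ users, several of which carry substantial traffic.

\appendices
\section{Proofs of Lems.~\ref{lem:f} and \ref{lem:aux}} \label{app:aux}
Let $D_b$ be the time from a typical point of $\Psi$ to its $b$th successor, with $D_0=0$. The amount by which the number of points in a window exceeds $b$ equals the number of points that lie in the window together with their $b$th successor. For a given point, the positions of a window of length $y$ with this property have measure $(y-D_b)_+$. Campbell's formula gives
\begin{align}
f_b(y)=p\,\E^0_\Psi(y-D_b)_+ , \label{eq:f_palm}
\end{align}
where $\E^0_\Psi$ is the Palm expectation of $\Psi$. So $f_b$ is convex and nondecreasing, and $f_0(y)=py$.

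For \eqref{eq:f_lower}, we may assume $py\le1$. A convex function $\chi$ satisfies $\chi(i)\ge\chi(0)+i(\chi(1)-\chi(0))$ for all integers $i\ge0$. The users' counts in the window are independent, with means $\lambda_ky\le1$. Replacing them one at a time by independent Bernoulli variables of the same means therefore does not increase $\E(N(y)-b)_+$. The resulting expectation is at least the probability that exactly $b+1$ of the Bernoulli variables equal one. This probability is at least
\[
e_{b+1}(\lambda_2y,\ldots,\lambda_Ky)\prod_{k\ge2}(1-\lambda_ky)\ge(1-py)\,e_{b+1}(\lambda_2,\ldots,\lambda_K)\,y^{b+1},
\]
which proves Lem.~\ref{lem:f}.

For Lem.~\ref{lem:aux}, extend $\{\xi_i\}$ to a two-sided stationary sequence. Attach it to the points of $\Psi$ in reverse time order, so that the point of age $t_{b+i}$ receives $\xi_i$. The marked process is stationary, because the sequence is stationary and independent of $\Psi$. Feed it to a FCFS queue, with the marks as service times. This queue is stable by hypothesis. By \eqref{eq:loynes}, the event in the lemma is that it holds more than $b$ jobs at time $0$.

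Consider a job with service time $\xi$, whose $b$th successor arrives $D_b$ later. Its service starts no earlier than its arrival. So more than $b$ jobs are present during the last $(\xi-D_b)_+$ units of that service. Service intervals of different jobs are disjoint. By Campbell's formula, the probability of more than $b$ jobs is at least $p\,\E^0_\Psi(\xi-D_b)_+$. Here $\xi$ has the law of $\xi_1$ and is independent of $D_b$, so this equals $\E f_b(\xi_1)$ by \eqref{eq:f_palm}.

\section{Proof of Thm.~\ref{thm:renewal}} \label{app:renewal}
Let $\mathcal{I}$ be the event that the solo queue is idle at time $0$. Under the stationary law, $\Prob[\mathcal{I}]=\delta$. We first bound the probability of $\mathcal{E}$ at a typical idle instant, and then compare such an instant with a typical arrival.

\emph{Idle instants.} Let $\ell(x)=\inf\{u\ge0:H(u)\ge x\}$. The law $\Prob[\,\cdot\,|\mathcal{I}]$ is the long-run average of the views from idle instants. Moving every idle instant back by $x$ units of idle time is a translation of the idle-time axis, which does not change this average. So the law of user 1's marked process under $\Prob[\,\cdot\,|\mathcal{I}]$ is invariant under moving the origin to $-\ell(x)$. This is the time-change property of Palm measures \cite{GemanH1973}.

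It follows that $\xi_i=\ell(\Gamma_i)-\ell(\Gamma_{i-1})$, with $\Gamma_0=0$, is a stationary sequence under $\Prob[\,\cdot\,|\mathcal{I}]$. It is independent of $\Psi$. Its averages $\ell(\Gamma_m)/m$ converge to $1/\delta<1/p$, so its mean is $1/\delta$ by the ergodic theorem. If $\xi_1+\cdots+\xi_m>t_{b+m}$, then $H(t_{b+m})<\Gamma_m$, and $\mathcal{E}$ occurs by the pathwise part of Lem.~\ref{lem:event}. Lem.~\ref{lem:aux} and Jensen's inequality give
\begin{align}
\Prob[\mathcal{E}\,|\,\mathcal{I}]\ge f_b(1/\delta). \label{eq:idle}
\end{align}

\emph{Comparison with arrivals.} A \emph{history} $\omega$ lists the ages and service times of user 1's past jobs. Let $G(\omega)$ be the probability, over $\Psi$ and $\{S_i'\}$, that $\mathcal{E}$ fails for this history. By the definition of $\mathcal{E}$, the function $G$ is nondecreasing in each age and nonincreasing in each service time.

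Under $\Prob^0$, let $\omega_0$ be the history at time $0$, which excludes the job at $0$. For $a>0$, let $\omega_a$ be the history at time $a$ of the jobs that arrived at or before $0$. We claim that for $a\ge S_0$,
\begin{align}
G(\omega_a)\ge G(\omega_{S_0})\ge G(\omega_0)-pS_0. \label{eq:G}
\end{align}
The first inequality is monotonicity in the ages. For the second, suppose that $\mathcal{E}$ fails at time $0$ and that $\Psi$ has no point in $[0,S_0)$. Moving the observation time to $S_0$ adds $S_0$ to both the length and user 1's work in every window in the definition of $\mathcal{E}$. So $\mathcal{E}$ fails at time $S_0$ as well. Since $\Psi$ is stationary and has a point in $[0,S_0)$ with probability at most $pS_0$, the claim follows.

Let $V=\sup_{u\ge0}(A(u)-u)$ be the solo workload found by the job at $0$. Before the next arrival $T_1$, the solo queue is idle at the times $a\in[V+S_0,T_1)$. This set has length $g=(T_1-V-S_0)_+$. By Campbell's formula and \eqref{eq:G},
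\[
\Prob[\mathcal{E}^c\cap\mathcal{I}]\ge\lambda\,\E^0\bigl[g\,(G(\omega_0)-pS_0)\bigr].
\]

We now use the renewal assumption. Under $\Prob^0$, all inter-arrival and service times of user 1 are independent. Each of $g$, $G(\omega_0)$, and $-S_0$ is nondecreasing in the inter-arrival times and nonincreasing in the service times. Harris' inequality \cite{Harris1960, EsaryPW1967} states that two functions of independent variables that are monotone in the same direction in each variable have nonnegative covariance. The products here are integrable, since $0\le G\le1$ and $gS_0\le T_1S_0$. Using $\lambda\E^0g=\delta$, we get
\[
\Prob[\mathcal{E}^c\cap\mathcal{I}]\ge\delta\,\bigl(\E^0G(\omega_0)-p\bigr)=\delta\,\bigl(1-\Prob^0[\mathcal{E}]-p\bigr).
\]
Hence $\Prob^0[\mathcal{E}]\ge\Prob[\mathcal{E}\,|\,\mathcal{I}]-p$. The theorem follows from \eqref{eq:idle} and Lem.~\ref{lem:event}. For $b=0$, the bound is $p/\delta-p=pM$.

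\section{Proof of Thm.~\ref{thm:corner}} \label{app:corner}
Every system has $\sum_kC_k\le c_0\sum_k\lambda_k<c_0$. Suppose $K\le b+1$. Take $S=1$, and let all users send equally spaced jobs at rationally independent rates. In the $u$ time units before an arrival of user $k$, that user sent at most $\lambda_ku$ jobs, and each other user $j$ sent at most $\lambda_ju+1$. The workload found is thus at most $K-1\le b$, and $C_k=c_0\lambda_k$. Taking the closure gives the simplex.

Now suppose $K\ge b+2$. We treat both regions together, with $\kappa=1/(b+2)$ for general dispatch and $\kappa=1$ for renewal dispatch. We must show that the loss is asymptotic to
\[
\Lambda(t):=\min_{x>0}\bigl(c_0x+\kappa Zx^{-d}\bigr)=c_0\,\frac{d+1}{d}\,\delta_*,
\qquad \delta_*=\Bigl(\frac{d\kappa Z}{c_0}\Bigr)^{1/(d+1)},
\]
where $\delta_*$ is the minimizer. Note that $\delta_*\to0$ and $t=o(\delta_*)$. If $c_1=0$, then $b=0$ and $\Delta_b=c_0$. Below, $e_m$ without arguments stands for $e_m(\lambda_2,\ldots,\lambda_K)$.

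\emph{Achievability.} Take $S=1$, $J=\lceil1/\delta_*\rceil$, and $\lambda_1=1-1/J$. For general dispatch, user 1 sends trains of $J-1$ jobs separated by unit vacancies. For renewal dispatch, it sends equally spaced jobs. In both cases, every interval of length $J$ contains exactly one unit of solo idle time. The solo workload is at most one, and is zero just before user 1's arrivals.

Fix $\eta>0$ and put $\bar c=c_1+(c_0-c_1)/J$. Each user $k\ge2$ sends equally spaced jobs at a rate satisfying
\[
(1+\eta)\,tw_k/\bar c\le\lambda_k\le(1+2\eta)\,tw_k/\bar c,
\]
with $1,\lambda_2,\ldots,\lambda_K$ rationally independent. Let $\alpha=2KJp$. Then $\alpha=O(t/\delta_*)$ if $c_1>0$, and $\alpha=O(t/\delta_*^2)=O(t^{1/3})$ if $c_1=0$. So $\alpha\to0$, and we may assume $\alpha<1$.

We have $H(u)\ge u/J-1$ and $N(u)\le pu+K-1$, with $p\le1/(2J)$. Hence $N(u)-H(u)\le K-u/(2J)$, and only windows $u\le2KJ$ matter in \eqref{eq:U}. Each interfering user has at most one arrival in such a window. By the union bound,
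\[
\Prob[N(u)\ge m]\le e_mu^m\le\alpha^m\qquad\text{for } u\le2KJ .
\]

Consider a job of user $k\ge2$. With probability at least $1-\alpha$, and independently of user 1, there is no point of $\Psi$ in the preceding $2KJ$ time units. The job then finds $U=0$, so it finds $Q=0$ with probability $1/J$ and $Q=1$ otherwise. Thus $C_k\ge\lambda_k(1-\alpha)\bar c\ge tw_k$ for small $t$.

A job of user 1 finds $Q=\lceil U\rceil$. Except with probability at most $\alpha^{b+2}$, we have $N(2KJ)\le b+1$. In that case $Q\le b+1$, and equality requires $N(u)=b+1$ for some $u$ with $H(u)<1$. The condition $H(u)<1$ means $u<j$ for the $j$th job of a train, and $u<J-1$ under equal spacing. Averaged over jobs, the $(b+1)$st power of this window length is $(\kappa+o(1))J^{b+1}$. Therefore
\[
c_0-C_1\le\frac{c_0}{J}+(\kappa+o(1))\,\Delta_b\,e_{b+1}J^{b+1}+c_0\alpha^{b+2}.
\]
The $K-1\ge b+1$ interfering rates are all of order $p$, so $e_{b+1}J^{b+1}$ is of order $\alpha^{b+1}$, and the last term is negligible. We have $\bar c\ge c_1$, and $\bar c=c_0/J$ when $c_1=0$. In either case, $\Delta_be_{b+1}J^{b+1}\le(1+2\eta)^{b+1}ZJ^d$. As $\eta$ is arbitrary, the loss is at most $(1+o(1))\Lambda(t)$.

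\emph{Converse.} For each small $t$, take a system in the relevant class with $C_k\ge tw_k-t^2$ for $k\ge2$, and with $c_0-C_1$ exceeding the optimal loss by at most $t^2$. By \eqref{eq:cap},
\begin{align}
c_0-C_1\ge c_0\delta+\Delta_b\,\lambda\,\pi_1(Q>b). \label{eq:loss}
\end{align}
The left side tends to zero by achievability. Hence $\delta\to0$, $\pi_1(Q>b)\to0$, and $M\sim1/\delta$.

A job of user $k\ge2$ finds the solo queue busy with probability $\lambda$, and then finds $Q\ge1$. So $C_k\le\lambda_k(c_1+(c_0-c_1)\delta)$. We may therefore thin each interfering process independently until
\[
\lambda_k=\frac{tw_k-t^2}{c_1+(c_0-c_1)\delta}.
\]
Removing jobs from a FCFS queue delays no remaining job, so thinning does not increase $\pi_1(Q>b)$. It suffices to bound this probability in the thinned system. There, all interfering rates are of order $p$, and
\begin{align}
\Delta_b\,e_{b+1}\,\delta^{-(b+1)}=(1+o(1))\,Z\delta^{-d}. \label{eq:Z}
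\end{align}

We claim that
\begin{align}
\pi_1(Q>b)\ge(\kappa-o(1))\,e_{b+1}\,\delta^{-(b+1)}-O(t). \label{eq:claim}
\end{align}
For $b=0$, this follows from the bound $pM/2$ given by \eqref{eq:mainb} and the bound $pM$ given by Thm.~\ref{thm:renewal}.

For $b\ge1$, we have $c_1=c_0$, so $p=O(t)$. We first show that $pM\to0$. Otherwise, $pM\ge2\theta$ along a subsequence, for some $\theta\in(0,1)$. Then for $y\ge M/2$, Lem.~\ref{lem:f} gives
\[
f_b(y)\ge f_b(\theta/p)\ge(1-\theta)\,\theta^{b+1}\,e_{b+1}/p^{b+1},
\]
which is bounded away from zero. By \eqref{eq:mainb}, this contradicts $\pi_1(Q>b)\to0$. So $p/\delta\to0$, and \eqref{eq:f_lower} gives $f_b(y)\ge(1-o(1))e_{b+1}y^{b+1}$ uniformly on $[0,1/\delta]$. Inserting this in \eqref{eq:mainb} for general dispatch, or in Thm.~\ref{thm:renewal} for renewal dispatch, proves \eqref{eq:claim}.

Combining \eqref{eq:loss}, \eqref{eq:Z}, and \eqref{eq:claim},
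\[
c_0-C_1\ge(1-o(1))\bigl(c_0\delta+\kappa Z\delta^{-d}\bigr)-O(t)\ge(1-o(1))\,\Lambda(t),
\]
where the last step uses $t=o(\Lambda(t))$. This completes the proof.

\end{document}
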